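# Service Request Duplication With Independent Servers: Sharp Long-Horizon Bounds on Regret and Constraint Violation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sending copies of a request to several vehicles lowers latency and outage but consumes computation. Li *et al.* model the choice of copies as a sleeping combinatorial bandit with long-term cost and reliability constraints. For $N$ server types and $T$ requests, their regret bound is of order at least $N\sqrt{T\log T}$, and it does not cover constraint violation. We assume bounded outcomes that are independent across types, i.i.d. availability with an unknown law, a known horizon, and exact optimization for each request. On every feasible instance, without Slater's condition, our algorithm has regret $O(\sqrt{NT}+N\log^2N)$. Up to additive terms polylogarithmic in $T$, it violates an average cost budget $B$ by $O(\sqrt{NBT\log T})$ and each reliability constraint by $O(\sqrt{N\epsilon T\log T})$, where $\epsilon$ is the outage target. Lower bounds in explicit parameter regimes match each leading term up to a constant. For the unconstrained $K$-MAX semi-bandit with arbitrary independent rewards in $[0,1]$, the result removes the factor $\log^{3/2}(NT)$ from the recent bound of Hu and Ghuge whenever $T\ge N\log^4N$.

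**Index Terms**—Vehicular edge computing, request duplication, combinatorial bandits, long-term constraints, minimax regret

## 1 Introduction

Vehicles with idle processors can serve the computing requests of nearby users. Their response times fluctuate, so an edge node may copy a request to several vehicles and keep the first answer. Li *et al.* [1] ask how to learn which vehicles to use. The goal is low average latency under four long-term constraints: a computation budget, an outage probability, and two moments of the delay beyond a deadline.

With $N$ vehicle types and normalized latencies, Theorem 1 of [1] bounds the regret after $T$ requests by

$$\frac{T\Delta_B}{\eta}+O\Big(\Big(1+\frac{Q^{\max}}{\eta}\Big)N\sqrt{T\log T}\Big).$$

Here $\eta$ is a control parameter, $\Delta_B$ is a drift constant, and $Q^{\max}$ is an assumed bound on the virtual queues. Later work has advanced two parts of the problem separately. Without constraints or changing availability, Hu and Ghuge [2] obtain regret $O(\sqrt{NT}\log^{3/2}(2NT))$, and Zhuo and Nagarajan [3] obtain $\tilde O(\sqrt{NT})$. For general constrained contextual bandits, regret and violation $\tilde O(\sqrt T)$ are attainable without strict feasibility [4], [5].

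Three difficulties separate these results from the exact rates. First, confidence bounds that hold with high probability put a logarithm in the regret. With weaker bounds, the errors of all vehicles in an optimal set may add up. Second, the outage target $\epsilon$ is small. A violation of order $\sqrt{NT}$ exceeds the whole allowance $\epsilon T$ until $T\approx N/\epsilon^2$. Third, the availability law lives on up to $2^N$ sets, and the observed sets are correlated with the learner's estimates.

For the first difficulty, we design a latency index whose expected *relative* underestimate is small. Relative errors do not accumulate when only the first response counts. For the second, we bound the estimation error of the outage probability by a small multiple of the outage probability itself. For the third, we take a union bound over sample counts only for a nonnegative error term, which concentrates at a fast rate.

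Under the independence and boundedness assumptions of Section 3, with a known horizon and exact optimization, the contributions are the following.

- We prove regret $O(\sqrt{NT}+N\log^2N)$ on every feasible instance. The bound involves no queue length, Slater margin, support size, or number of copies.
- We bound all four violations for the same algorithm. The excess number of outages is $o(\epsilon T)$ once $T\gg N\log^2T/\epsilon$.
- We prove lower bounds that match the leading terms in the regimes of Theorem 2. There, the factor $\sqrt{\log T}$ in the violations is necessary, although the regret has none.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 presents the algorithm and its analysis, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

The relevant literature falls into three groups.

*Learning-Based Duplication.* Chen and Xu [6] learn replication decisions for reliability, and Sun *et al.* [7] do so for latency. Li *et al.* [1] treat both, building on the queue-based sleeping bandits of [8]. We take the problem from [1] and use a different algorithm.

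*Semi-Bandits With Best-of-Set Rewards.* Chen *et al.* [9] introduce optimistic distribution functions and obtain $\tilde O(\sqrt{NKT})$ regret for sets of size $K$. Merlis and Mannor [10] and Vial *et al.* [11] use variance-aware intervals to remove the polynomial dependence on $K$ for Bernoulli outcomes. The closest results are [2], [3], which allow arbitrary distributions and cover a much wider class of unconstrained problems. Our index follows the principle of MOSS [12], which shrinks the bonus and pays for underestimation in expectation. Ye *et al.* [13] extend MOSS to combinatorial bandits. We need a multiplicative form of this principle at every threshold of a distribution function.

*Long-Term Constraints.* Guo *et al.* [4] obtain $\tilde O(\sqrt T)$ regret and violation without Slater's condition. Ben Yahmed [5] obtains worst-case regret $O(\sqrt{T\log T})$ with $\tilde O(\sqrt T)$ violation. Chzhen *et al.* [14] handle total budgets down to about $\sqrt T$. Aggarwal [15] shows that $O(\sqrt T)$ regret forces $\Omega(\sqrt{T\log T})$ violation in online optimization with noisy constraints. Our violation lower bounds exhibit the same phenomenon and identify its dependence on $N$, $B$ and $\epsilon$. The algorithm borrows three further ideas: treating the objective as a constraint with an estimated target [16], optimistic linear programs [17], and the Prod update [18].

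## 3 System Model

There are $N\ge2$ types of server vehicle and a known number $T\ge\max\{N,3\}$ of requests. Before request $t$, the edge node sees a nonempty set $\mathcal V_t$ of available types. These sets are i.i.d. with an unknown law $P$. The node chooses $A_t\in\mathcal F(\mathcal V_t)$, where $\mathcal F(\mathcal V)$ consists of the nonempty subsets of $\mathcal V$ of size at most $K$. The case $K=N$ is that of [1]. We allow any $1\le K\le N$.

Logarithms are natural, and $z_+=\max\{z,0\}$. In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

### 3.1 Service-Level Latency

Type $v$ has latency $L_{t,v}$ and computation cost $C_{t,v}$, both normalized to $[0,1]$. The pairs $(L_{t,v},C_{t,v})$ are independent over $t$ and $v$, and independent of the available sets. Their law is unknown and depends only on $v$. The two entries of a pair may be dependent. The analysis in [1] likewise uses bounded latencies and a product law.

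The node observes the pairs of the selected types, and the request has latency $L_t=\min_{v\in A_t}L_{t,v}$. Write

$$F_v(x)=\Pr(L_{t,v}\le x),\qquad S(A,x)=\prod_{v\in A}(1-F_v(x)).$$

### 3.2 Duplication Cost

Let $c_v=\mathbb EC_{t,v}$ and $c(A)=\sum_{v\in A}c_v$. For an average budget $B\in[0,K]$, the overspending on request $t$ is

$$Y_{1,t}=\sum_{v\in A_t}C_{t,v}-B.$$

### 3.3 Service-Level Reliability

Fix a deadline $d\in[0,1]$ and targets $\epsilon,\mu_1,\mu_2\in[0,1]$. With $\mathbb I_t=\mathbf 1\{L_t>d\}$, define

$$Y_{2,t}=\mathbb I_t-\epsilon,\qquad Y_{3,t}=(L_t-d-\mu_1)\mathbb I_t,\qquad Y_{4,t}=((L_t-d)^2-\mu_2)\mathbb I_t.$$

Nonpositive averages of these variables express the three reliability constraints of [1]. There, $\mu_1$ and $\mu_2$ are the moments of a prescribed generalized Pareto law.

## 4 Problem Formulation and Analysis

The task is to minimize the average of $L_t$ while keeping the average of each $Y_{j,t}$ nonpositive.

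### 4.1 Problem Transformation

Given $A_t=A$, the means of $L_t,Y_{1,t},\dots,Y_{4,t}$ are

$$\begin{aligned}
g_0(A)&=\int_0^1S(A,x)\,dx,\qquad g_1(A)=c(A)-B,\qquad g_2(A)=S(A,d)-\epsilon,\\
g_3(A)&=\int_d^1S(A,x)\,dx-\mu_1S(A,d),\\
g_4(A)&=\int_d^12(x-d)S(A,x)\,dx-\mu_2S(A,d).
\end{aligned}\tag{1}$$

The functions $g_3,g_4$ contain $S$ with both signs, so they require two-sided estimates.

### 4.2 Oracle Solution

A policy assigns to each $\mathcal V$ a distribution $\pi(\cdot\mid\mathcal V)$ on $\mathcal F(\mathcal V)$. An instance is *feasible* if some policy satisfies $\mathbb E_{P,\pi}g_j(A)\le0$ for $j=1,\dots,4$. Let $\pi^*$ minimize $\mathbb E_{P,\pi}g_0(A)$ among such policies, and let $L^*$ be the minimum.

Even with known distributions, no decision rule that meets the constraints in long-run expectation does better than $L^*$. Indeed, any limit point of its expected action frequencies is a feasible policy. We define regret and violation by

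$$R(T)=\mathbb E\sum_{t=1}^TL_t-TL^*,\qquad V_j(T)=\mathbb E\Big(\sum_{t=1}^TY_{j,t}\Big)_+.$$

If all types are always available, $B=K$ and $d=1$, the constraints hold automatically. This is the $K$-MAX problem with rewards $1-L_{t,v}$.

## 5 Algorithm Design

The algorithm uses the parameters

$$\ell=16\log T,\quad a=\sqrt{T/N},\quad H=\sqrt{NT},\quad G=\sqrt{NT\ell},\quad \zeta=\sqrt{N\ell^3/T},$$

$$s_0=1+\zeta,\qquad s_1=\sqrt B+K\zeta,\qquad s_2=s_3=s_4=\sqrt\epsilon+\zeta.$$

We will repeatedly use

$$\ell\ge16,\qquad \sum_{n\le T}\frac1n\le\ell,\qquad G=\frac{N\ell^2}{\zeta}=\frac{\zeta T}{\ell},\qquad \zeta H=N\ell^{3/2}.\tag{2}$$

Let $\hat F_{v,n}$ and $\hat c_{v,n}$ be the empirical latency distribution function and mean cost from the first $n$ observations of type $v$. For each vector $\mathbf n=(n_v)$ of counts we define estimates $\hat g_{j,\mathbf n}$. A subscript $t$ in place of $\mathbf n$ refers to the counts just before request $t$.

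### 5.1 Cost and Reliability Estimation

Consider the Hellinger metric on $[0,1]$,

$$h(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2.$$

Let $J_n(p)=\{q\in[0,1]:h(p,q)\le\sqrt{\ell/n}\}$ and $J_0=[0,1]$. For $\alpha,\beta\in[0,\pi/2]$ we have $h(\sin^2\alpha,\sin^2\beta)=2\sin(|\alpha-\beta|/2)$. Hence $J_n(p)$ is a closed interval whose endpoints are nondecreasing in $p$.

Let $\underline c_v=\min J_{n_v}(\hat c_{v,n_v})$ and $[\underline q_v(x),\bar q_v(x)]=J_{n_v}(1-\hat F_{v,n_v}(x))$. Put $\underline S_{\mathbf n}(A,x)=\prod_{v\in A}\underline q_v(x)$ and $\bar S_{\mathbf n}(A,x)=\prod_{v\in A}\bar q_v(x)$. For $j\ge1$, define $\hat g_{j,\mathbf n}$ by (1), replacing $c_v$ by $\underline c_v$, each added occurrence of $S$ by $\underline S_{\mathbf n}$, and each subtracted occurrence by $\bar S_{\mathbf n}$.

### 5.2 Service-Level Latency Estimation

The objective uses a different index. Let $\phi(z)=z+\sqrt a\,z^{1/4}$, $U_{v,0}\equiv1$, and

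$$U_{v,n}(x)=\min\Big\{1,\ \min_{1\le k\le n}\frac{\phi(k\hat F_{v,k}(x)+1)}{k}\Big\},\qquad
\hat g_{0,\mathbf n}(A)=\int_0^1\prod_{v\in A}(1-U_{v,n_v}(x))\,dx.$$

All the functions $g_j/s_j$ and $\hat g_{j,\mathbf n}/s_j$ take values in $[-1/\zeta,1/\zeta]$.

### 5.3 Obtaining the Duplication Set

We keep a virtual queue for each constraint and another for latency. The latency queue needs a target. Let $\kappa_t=2\sqrt{N\ell/t}+\ell/(\zeta t)$. Define $\theta_t$ as the least $\theta\in[0,1]$ for which there are distributions $\pi_i$ on $\mathcal F(\mathcal V_i)$, $i\le t$, satisfying

$$\frac1t\sum_{i=1}^t\sum_A\pi_i(A)\hat g_{j,t}(A)\le\theta\,\mathbf 1\{j=0\}+s_j\kappa_t,\qquad j=0,\dots,4.\tag{3}$$

Set $\theta_t=1$ if this linear program is infeasible.

**Algorithm 1. Duplication With a Learned Latency Target**

Start from $Q_j(1)=0$ for $j=0,\dots,4$. For $t=1,\dots,T$:

1. Set $\lambda_{j,t}=e^{Q_j(t)}/\sum_ie^{Q_i(t)}$ and observe $\mathcal V_t$.
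2. Choose $A_t\in\mathcal F(\mathcal V_t)$ minimizing $\sum_j\lambda_{j,t}\hat g_{j,t}(A)/s_j$, with a fixed rule for ties.
3. Compute $\theta_t$ and $y_{j,t}=\big(\hat g_{j,t}(A_t)-\theta_t\mathbf 1\{j=0\}\big)/s_j$.
4. Set $Q_j(t+1)=Q_j(t)+\log(1+y_{j,t}/H)$.
5. Send the request to $A_t$ and record the feedback.

Step 4 is well defined because $|y_{j,t}|/H\le1/(\zeta H)\le1/2$.

### 5.4 Algorithm Performance Analysis

**Theorem 1.** *On every feasible instance of the model in Section 3, Algorithm 1 satisfies*

$$\begin{aligned}
R(T)&\le O\big(\sqrt{NT}+N\log^2N\big),\\
V_1(T)&\le O\big(\sqrt{NBT\log T}+KN\log^2T\big),\\
V_j(T)&\le O\big(\sqrt{N\epsilon T\log T}+N\log^2T\big),\qquad j=2,3,4.
\end{aligned}$$

We prepare the proof with five lemmas. Give each type an infinite i.i.d. list of latency–cost pairs, and let its $n$th selection return the $n$th entry. This leaves the law of the process unchanged. We call the collection of lists the *table*. It is independent of the available sets and determines $\hat g_{j,\mathbf n}$ for all $\mathbf n\in\{0,\dots,T\}^N$.

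Type $v$ is selected at most once while its count equals $n$. Sums of nonnegative terms over requests and selected types are therefore bounded by sums over pairs $(v,n)$. To evaluate them, note that $\sum_{n\ge1}p\,\psi(np)\le\int_0^\infty\psi$ for $p>0$ and nonincreasing $\psi\ge0$. In particular, for $p\ge0$ and $b,\rho>0$,

$$\sum_{n\ge1}\big(\sqrt{bp/n}-\rho p\big)_+\le\frac b\rho,\qquad
\sum_{n\ge1}\big(bp^{1/4}n^{-3/4}-\rho p\big)_+\le\frac{3b^{4/3}}{\rho^{1/3}}.\tag{4}$$

The first lemma shows that a relative error $\rho$ costs only $\rho$, whatever the size of the set.

**Lemma 1.** *For $r_v,r'_v\in[0,1]$ and $\rho\ge0$,*

$$\prod_{v\in A}(1-r_v)-\prod_{v\in A}(1-r'_v)\le\rho+\sum_{v\in A}\big(r'_v-(1+\rho)r_v\big)_+.$$

**Proof.** Replacing $r'_v$ by $\max\{r_v,r'_v\}$ preserves the right side and does not decrease the left. Telescoping then bounds the left side by $\sum_v(r'_v-r_v)w_v$, where $w_v=\prod_{u\in A\setminus\{v\}}(1-r_u)\le1$. Finally, $\sum_vr_vw_v\le1$, since it is the probability of exactly one success in independent trials. □

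Define the table-dependent quantities

$$r_v(x)=\min\{F_v(x),U_{v,T}(x)\},\qquad \tilde g_0(A)=\int_0^1\prod_{v\in A}(1-r_v(x))\,dx,\qquad \tilde L=\mathbb E_{P,\pi^*}\tilde g_0(A).$$

Put $\tilde g_j=g_j$ for $j\ge1$. Since $U_{v,n}$ is nonincreasing in $n$, we always have $\hat g_{0,\mathbf n}\le\tilde g_0$.

**Lemma 2.** *The latency index satisfies*

$$\mathbb E\tilde L\le L^*+O(1/a),\qquad \mathbb E\sum_{t=1}^T\big(g_0(A_t)-\hat g_{0,t}(A_t)\big)\le O(H+N\ell^2).$$

**Proof.** Fix $v$ and $x$, omit them from the notation, and let $p=F_v(x)$.

*Underestimation.* Suppose $p>0$, and let $\tau_i$ be the position of the $i$th latency that is at most $x$. If $k\hat F_k+1=i$, then $k<\tau_i$. Hence $r\ge\min\{p,\inf_i\phi(i)/\tau_i\}$. With $\Lambda_i=p\tau_i-i$ and $\phi(i)\ge i$, this gives

$$\frac pr\le1+\sup_{i\ge1}\frac{(\Lambda_i-\sqrt a\,i^{1/4})_+}{i}.$$

The increments of $\Lambda_i$ are i.i.d. centered, rescaled geometric variables. Their variance is $1-p\le1$, and their fourth moment is $(1-p)(9-9p+p^2)\le9$. Thus $\mathbb E\Lambda_i^4\le9i^2$, and Doob's inequality gives $\mathbb E\max_{i\le2k}\Lambda_i^4=O(k^2)$.

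Since $(z-b)_+\le\min\{|z|,z^4/b^3\}$ for $b>0$, the expected supremum over $k\le i<2k$ is

$$O\big(\min\{k^{-1/2},\ a^{-3/2}k^{1/4}\}\big).$$

Summing over powers of two, split at $k=a^2$, gives $O(1/a)$. By Jensen's inequality, $p\le(1+O(1/a))\mathbb Er$. This also holds when $p=0$.

The variables $r_v(x)$ are independent over $v$. Lemma 1 therefore yields

$$\mathbb E\prod_{v\in A}(1-r_v(x))=\prod_{v\in A}(1-\mathbb Er_v(x))\le S(A,x)+O(1/a).$$

Integrating over $x$ and averaging under $\pi^*$ proves the first claim.

*Overestimation.* For $n\ge1$, let $\chi_n=|(n\hat F_n)^{1/2}-(np)^{1/2}|^{1/2}$. The binomial variance gives $\mathbb E\chi_n^4\le1$, so $\mathbb E\chi_n\le1$. Also $(n\hat F_n+1)^{1/4}\le1+(np)^{1/4}+\chi_n$. Consequently,

$$\big(U_n-(1+2/a)p\big)_+\le\Big(\hat F_n-p-\frac pa\Big)_++\Big(\frac{\sqrt a\,p^{1/4}}{n^{3/4}}-\frac pa\Big)_++\frac{1+\sqrt a(1+\chi_n)}{n}.$$

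The first term vanishes if $p=0$. Otherwise its mean is at most $p\,\psi(np)$, where $\psi(s)=4\min\{s^{-1/2},a^3s^{-2}\}$. For $np\le a^2$, this follows from the variance. For $np>a^2\ge1$, it follows from $\mathbb E(n\hat F_n-np)^4\le4(np)^2$.

We have $\int_0^\infty\psi=12a$. Using (4) for the second term,

$$\sum_{n=0}^T\mathbb E\big(U_n-(1+2/a)p\big)_+\le1+15a+3\sqrt a\,\ell=O(a+\ell^2).$$

Apply Lemma 1 to $F_v(x)$ and $U_{v,n_v}(x)$ with $\rho=2/a$. Summing over requests and integrating over $x$ gives $2T/a+O(Na+N\ell^2)$, as claimed. □

Call the table *good* if $F_v(x)\in J_n(\hat F_{v,n}(x))$ and $c_v\in J_n(\hat c_{v,n})$ for all $v$, $x$ and $1\le n\le T$. On a good table, $\hat g_{j,\mathbf n}\le\tilde g_j$ for all $j$ and $\mathbf n$.

**Lemma 3.** *The table is good with probability at least $1-T^{-2}$.*

**Proof.** Let $\hat p$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $p$. Hoeffding's inequality [19, Theorem 1] gives $\Pr(\hat p\ge z)\le e^{-n\,\mathrm{kl}(z,p)}$ for $z\ge p$, and the symmetric lower-tail bound. Here $\mathrm{kl}$ is the Bernoulli relative entropy, and $\mathrm{kl}\ge h^2$. Each cost condition thus fails with probability at most $2e^{-\ell}$.

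For latencies, the quantile representation gives $\hat F_{v,n}(x)=\hat E(F_v(x))$, where $\hat E$ is the empirical distribution function of $n$ uniform variables. Write $J_n(i/n)=[b_i^-,b_i^+]$. Suppose $\hat E(b)=i/n$ for some $0\le b<b_i^-$. Then $h(i/n,b_i^-)^2=\ell/n$ and $\hat E(b_i^-)\ge i/n$, which has probability at most $e^{-\ell}$. The upper endpoint is symmetric. The total failure probability is at most $N\sum_{n\le T}(2n+4)e^{-\ell}\le T^{-2}$. □

Next we compare the estimation error $W_t$ with the normalized use $Z_t$ of the two allowances:

$$Z_t=\frac{c(A_t)}{s_1^2}+\frac{\bar S_t(A_t,d)}{s_2^2},\qquad
W_t=\sum_{j=0}^4\frac{\tilde g_j(A_t)-\hat g_{j,t}(A_t)}{s_j}+\frac{\bar S_t(A_t,d)-\underline S_t(A_t,d)}{s_2}.$$

On a good table, every summand of $W_t$ is nonnegative.

**Lemma 4.** *On a good table, for every sequence of decisions and every $\tau\le T$,*

$$\sum_{t\le\tau}W_t\le\frac\zeta\ell\sum_{t\le\tau}Z_t+O(G).$$

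**Proof.** *Latency.* Use the abbreviations of Lemma 2, and let $1\le n\le T$. If $U_n>r$, then either $r=p$ or $r\ge\hat F_k$ for some $n<k\le T$. In both cases goodness gives $\hat F_n^{1/2}\le\sqrt r+2\sqrt{\ell/n}$, and so $n\hat F_n+1\le2nr+9\ell$. Hence

$$U_n-r\le4\sqrt{\frac{r\ell}n}+\frac{2\sqrt a\,r^{1/4}}{n^{3/4}}+\frac{5\ell+2\sqrt a\,\ell^{1/4}}n.$$

This also holds if $U_n=r$. Apply Lemma 1 with $\rho=\sqrt\ell/a+1/a$, and use these two parts of $\rho$ in the two sums of (4). Since $2\sqrt a\,\ell^{5/4}\le a\sqrt\ell+\ell^2$,

$$\sum_{t\le\tau}(\tilde g_0-\hat g_{0,t})(A_t)\le\rho T+O(Na\sqrt\ell+N\ell^2)=O(s_0G).$$

*Cost.* For $n_v\ge1$ we have $0\le\sqrt{c_v}-\sqrt{\underline c_v}\le2\sqrt{\ell/n_v}$, so $c_v-\underline c_v\le4\sqrt{c_v\ell/n_v}$. By (4), for every $\rho>0$,

$$\sum_{t\le\tau}(g_1-\hat g_{1,t})(A_t)\le\rho\sum_{t\le\tau}c(A_t)+N+16N\ell/\rho.\tag{5}$$

*Reliability.* Fix $x\ge d$, and put $q_v=1-F_v(x)$ and $\nu_v=q_v(1-q_v)$. At request $t$, let $\delta_v^2=4\ell/\max\{n_v,1\}$ and $e_t=\sum_{v\in A_t}\delta_v^2$. Then $\sum_te_t=O(N\ell^2)$. If $e_t>1$, we bound $(\bar S_t-\underline S_t)(A_t,x)$ by $e_t$.

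Suppose $e_t\le1$. Then all selected types have $n_v\ge1$, and both $\underline q_v$ and $\bar q_v$ are within distance $\delta_v$ of $q_v$ in the metric $h$. Any such point differs from $q_v$ by at most $2\delta_v\sqrt{\min\{q_v,1-q_v\}}+\delta_v^2$. Also $\sqrt{1-q_v}\le\sqrt{1-\bar q_v}+\delta_v$. Therefore

$$\bar q_v-\underline q_v\le6\delta_v\sqrt{\nu_v}+2\delta_v^2,\qquad 1-\bar q_v\ge(1-q_v)/2-\delta_v^2.$$

Let $k=\lfloor\sum_{v\in A_t}(1-q_v)\rfloor$ and $w_v=\prod_{u\in A_t\setminus\{v\}}\bar q_u$. The second inequality gives $w_v\le\min\{1,e^{(3-k)/2}\}$. Since $q_v\le\bar q_v$, we also have $\sum_{v\in A_t}\nu_vw_v\le(k+1)\bar S_t(A_t,x)$. Telescoping the products yields

$$(\bar S_t-\underline S_t)(A_t,x)\le\rho\bar S_t(A_t,x)+2e_t+e^{(3-k)/2}\sum_{v\in A_t}\Big(12\sqrt{\frac{\ell\nu_v}{n_v}}-\frac{\rho\nu_v}{k+1}\Big)_+.$$

Group the requests by $k$ and apply (4). The last term sums to at most $(144N\ell/\rho)\sum_{k\ge0}(k+1)e^{(3-k)/2}$. Since $\bar S_t(A,x)\le\bar S_t(A,d)$,

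$$\sum_{t\le\tau}(\bar S_t-\underline S_t)(A_t,x)\le\rho\sum_{t\le\tau}\bar S_t(A_t,d)+O(N\ell/\rho+N\ell^2).\tag{6}$$

By (1), the four reliability numerators in $W_t$ total at most the integral of $(\bar S_t-\underline S_t)(A_t,\cdot)$ against a fixed measure on $[d,1]$ of mass at most $6$. Take $\rho=\zeta/(\ell s_1)$ in (5) and $\rho=\zeta/(6\ell s_2)$ in (6). Dividing by the scales and using (2) completes the proof. □

We now turn to the available sets. Fix a good table. For a function $f$ of $\mathcal V$, let $Pf$ be its mean and $P_tf=t^{-1}\sum_{i\le t}f(\mathcal V_i)$. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_4)$, define

$$m(\lambda,\mathcal V)=\min_{A\in\mathcal F(\mathcal V)}\sum_j\frac{\lambda_j\tilde g_j(A)}{s_j},\qquad z_j(\mathcal V)=\sum_A\pi^*(A\mid\mathcal V)\frac{\tilde g_j(A)}{s_j}.$$

Define $m_{\mathbf n}$ like $m$, with $\hat g_{j,\mathbf n}$ in place of $\tilde g_j$. Put $u_{\mathbf n}=m-m_{\mathbf n}\in[0,2/\zeta]$.

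We have $g_1(A)^2\le K(c(A)+B)$ and $g_j(A)^2\le S(A,d)+\epsilon$ for $j\ge2$. The definitions and the feasibility of $\pi^*$ give

$$m(\lambda)\le\sum_j\lambda_jz_j,\qquad Pz_0=\tilde L/s_0,\qquad Pz_j\le0\ \ (j\ge1),\qquad Pz_j^2\le2N\ \ (j\ge0).\tag{7}$$

Let $\rho_t=\min\{\zeta/16,\sqrt{\ell/(Nt)}\}$.

**Lemma 5.** *Given a good table, the following holds with probability at least $1-T^{-2}$. For all $t\le T$ and all $\lambda$, we have $\theta_t\le\tilde L$ and*

$$Pm(\lambda)-\lambda_0\theta_t/s_0\le\rho_tP[m(\lambda)^2]+2Pu_t(\lambda)+O\Big(\sqrt{\frac{N\ell}t}+\frac{N\ell}{\zeta t}\Big).\tag{8}$$

**Proof.** We use Bernstein's inequality [20, Theorem 2.10] in the following form. If $|f|\le b$, then with probability at least $1-e^{-z}$,

$$P_tf-Pf\le\sqrt{2zP[f^2]/t}+bz/t.$$

There are at most $(T+1)^4\le T^6$ probability vectors $\lambda$ with coordinates in $T^{-1}\mathbb Z$. For these, apply the inequality to $z_j$ and $-m(\lambda)$ with $z=\ell$. Apply it to $u_{\mathbf n}(\lambda)$ with $z=N\ell$, noting that $u_{\mathbf n}^2\le2u_{\mathbf n}/\zeta$. The arithmetic–geometric mean inequality gives

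$$\begin{aligned}
P_tz_j&\le Pz_j+\kappa_t,\\
(P-P_t)m(\lambda)&\le\rho_tP[m(\lambda)^2]+O\big(\ell/(\rho_tt)\big),\\
P_tu_{\mathbf n}(\lambda)&\le2Pu_{\mathbf n}(\lambda)+O\big(N\ell/(\zeta t)\big).
\end{aligned}\tag{9}$$

These hold for all $t$, $j$, $\mathbf n$ and grid points, except with probability at most $(5T+T^7)e^{-\ell}+T^7(T+1)^Ne^{-N\ell}\le T^{-2}$.

Every $\lambda$ is within $\ell_1$-distance $5/T$ of the grid. Moving to the grid changes $m$, $u_{\mathbf n}$ and $\rho_tm^2$ by $O(1/(\zeta T))$. So (9) holds for all $\lambda$.

By the first line of (9), the choice $\pi_i=\pi^*(\cdot\mid\mathcal V_i)$ and $\theta=\tilde L$ satisfies (3). The program is therefore feasible and $\theta_t\le\tilde L$. Weighting its constraints by $\lambda_j/s_j$ at an optimal solution gives $P_tm_t(\lambda)\le\lambda_0\theta_t/s_0+\kappa_t$. Now write $Pm=(P-P_t)m+P_tu_t+P_tm_t$ and apply the other two lines of (9). □

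**Proof of Theorem 1.** *Step 1: the queues.* Put $\Delta_t=\sum_j\lambda_{j,t}y_{j,t}$. Request $t$ multiplies $\sum_je^{Q_j}$ by $1+\Delta_t/H$. Since $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, and $\log5\le2$, every $j$ and $\tau$ satisfy

$$\sum_{t\le\tau}y_{j,t}\le2H+\frac1H\sum_{t\le\tau}y_{j,t}^2+\sum_{t\le\tau}\Delta_t.\tag{10}$$

Fix a good table and write $\mathbb E'$ for the conditional expectation. Given the table, $\lambda_t$ and the current counts depend only on $\mathcal V_1,\dots,\mathcal V_{t-1}$. The choice of $A_t$ gives

$$\Delta_t=m_t(\lambda_t,\mathcal V_t)-\lambda_{0,t}\theta_t/s_0\le\xi_t+D_t,$$

where

$$\xi_t=m(\lambda_t,\mathcal V_t)-Pm(\lambda_t),\qquad D_t=Pm(\lambda_t)-\lambda_{0,t}\theta_t/s_0.$$

The $\xi_t$ are martingale differences under $\mathbb E'$.

*Step 2: regret.* By (7), $s_0D_t\le(\tilde L-\theta_t)_+$. Use (10) with $j=0$, together with $y_{0,t}^2\le1$ and $T/H\le H$. By Lemma 5,

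$$\mathbb E'\sum_t\big(\hat g_{0,t}(A_t)-\tilde L\big)\le3Hs_0+\mathbb E'\sum_t(\theta_t-\tilde L)_+\le3Hs_0+1.$$

Tables that are not good add at most $1$ to the unconditional expectation. Now

$$R(T)=\mathbb E\sum_t(g_0-\hat g_{0,t})(A_t)+\mathbb E\sum_t\big(\hat g_{0,t}(A_t)-\tilde L\big)+T(\mathbb E\tilde L-L^*).$$

Lemma 2 and (2) give $R(T)\le O(H+N\ell^2)$. The regret bound follows because

$$N\log^2T\le2N\log^2N+2N\log^2(T/N)\le2N\log^2N+O(H).$$

*Step 3: bounding the use by the drift.* Again fix a good table, and define the finite quantities

$$\Gamma=\mathbb E'\sum_{t\le T}(D_t)_+,\qquad M_\tau=\mathbb E'\sum_{t\le\tau}Z_t.$$

We have $\hat g_{1,t}(A)^2\le K(c(A)+B)$, $\hat g_{2,t}(A)^2\le\bar S_t(A,d)+\epsilon$, and $|\hat g_{j,t}(A)|\le\bar S_t(A,d)$ for $j=3,4$. Hence $y_{j,t}^2\le N(1+Z_t)$. Since $N/H\le\zeta/\ell$, inequality (10) and Lemma 4 imply

$$\sum_{t\le\tau}(y_{j,t}+W_t)\le\frac{2\zeta}\ell\sum_{t\le\tau}Z_t+\sum_{t\le\tau}(\xi_t+D_t)+O(G).\tag{11}$$

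The definitions also give $Z_t\le2+\sum_{j=1}^2(y_{j,t}+W_t)/s_j$. Take expectations in (11) and use $s_j\ge\zeta$ to obtain

$$M_\tau\le2\tau+\frac4\ell M_\tau+\frac{2\Gamma+O(G)}\zeta.$$

Since $\ell\ge16$,

$$M_\tau\le3\tau+\frac{3\Gamma+O(G)}\zeta\qquad\text{for all }\tau\le T.\tag{12}$$

*Step 4: bounding the drift by the use.* Evaluating the minimum that defines $m$ at $A_t$ shows that $u_t(\lambda_t,\mathcal V_t)\le W_t$. Hence $\mathbb E'Pu_t(\lambda_t)\le\mathbb E'W_t$.

By (7), the positive part of $m(\lambda)$ has second moment at most $2N$. For the negative part, note that $m(\lambda_t,\mathcal V_t)\ge\sum_{j\ge1}\lambda_{j,t}y_{j,t}$. Here $y_{1,t},y_{2,t}\ge-\sqrt N$ and $y_{3,t},y_{4,t}\ge-\sqrt{Z_t}$. Therefore

$$\mathbb E'P[m(\lambda_t)^2]\le3N+\mathbb E'Z_t.\tag{13}$$

The right side of (8) is nonnegative, so at $\lambda=\lambda_t$ it bounds $(D_t)_+$. Its last term sums to $O(G)$, and $N\sum_t\rho_t\le2G$. The exceptional event of Lemma 5 contributes at most $T^{-2}\cdot T/\zeta\le G$. With (13) and Lemma 4, we get

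$$\Gamma\le\sum_t\rho_t\mathbb E'Z_t+\frac{2\zeta}\ell M_T+O(G).$$

The sequence $\rho_t$ is nonincreasing. Summation by parts and (12) bound the first term by

$$3\sum_t\rho_t+\rho_1\frac{3\Gamma+O(G)}\zeta\le\frac3{16}\Gamma+O(G).$$

By (12) and (2), the second term is at most $\frac6{16}\Gamma+O(G)$. Thus $\Gamma=O(G)$, and (12) gives $M_T=O(T)$.

*Step 5: violation.* By (13), $\mathbb E'(\sum_t\xi_t)^2=O(NT)$. For $j\ge1$ we have $g_j(A_t)\le s_j(y_{j,t}+W_t)$. So (11) gives

$$\mathbb E'\Big(\sum_tg_j(A_t)\Big)_+=O(s_jG).$$

Tables that are not good add at most $KT\cdot T^{-2}\le1$.

Finally, $Y_{j,t}-g_j(A_t)$ are martingale differences with respect to the observed history. Their conditional variance is at most $c(A_t)$ for $j=1$ and at most $S(A_t,d)$ for $j\ge2$. On good tables, each of these is at most $s_j^2Z_t$. The sum of the differences therefore has second moment $O(s_j^2T+1)$. Hence $V_j(T)=O(s_jG)$, and substituting $s_j$ proves the theorem. □

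The additive term in the regret does not depend on $T$, and it is dominated once $T\ge N\log^4N$. Together with $R(T)\le T$, the theorem also gives $R(T)\le O(\sqrt{NT}\log N)$ at every horizon.

### 5.5 Limitations of the Algorithm

Step 2 of Algorithm 1 and program (3) are solved exactly, and we make no polynomial-time claim. The regret proof of [1] also uses an exact minimizer, as does the ordinary regret bound of [2]. Our proof needs independence across types, a common deadline, and feedback before the next decision. The guarantees hold in expectation, and violations may cancel across requests, as they do in the long-term constraints of [1].

## 6 Evaluation

We evaluate Theorem 1 analytically, against lower bounds and earlier guarantees.

### 6.1 Lower Bounds

The algorithm may be randomized and may know $N,K,T,B,d,\epsilon,\mu_1,\mu_2$. In the instances below, all types are always available and $C_{t,v}\le L_{t,v}$, as befits a computation time.

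**Theorem 2.** *There is an absolute constant $T_0$ such that the following statements hold.*

*(a) Let $k\le\min\{K,N/64\}$ be a positive integer, $B=k/2$ and $d=1$. Every algorithm has*

$$R(T)+V_1(T)/B\ge\Omega(\sqrt{NT})$$

*on some feasible instance. If $k=K$, the constraints of this instance hold for every decision, so $R(T)\ge\Omega(\sqrt{NT})$.*

*In (b) and (c), suppose that $T\ge T_0$ and that the algorithm has $R(T),V_1(T)\le T^{3/4}$ on all feasible instances with the stated parameters.*

*(b) Let $0<B\le1/8$, $d=1$ and $BT\ge N\log T$. Then $V_1(T)\ge\Omega(\sqrt{NBT\log T})$ on some feasible instance.*

*(c) Let $B=1/2$, $d=3/4$, $\mu_1=3/16$, $\mu_2=5/128$, $0<\epsilon\le1/8$ and $\epsilon T\ge N\log T$. Then, on some feasible instance,*

$$V_j(T)+4\epsilon V_1(T)\ge\Omega(\sqrt{N\epsilon T\log T}),\qquad j=2,3,4.$$

**Proof.** Here $n_v$ denotes the total number of selections of type $v$. We use the standard change-of-measure method [21, Chapters 14–15]. If two instances differ only in type $v$, the relative entropy between their histories is $\mathbb En_v$ times that between the two laws of type $v$. The expectation is taken in the first instance.

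*(a)* Let $\delta=\sqrt{N/T}/32$, and let all costs equal $1/2$. For $\omega\in\{0,1\}^N$, put $\alpha_v=(1+\delta\omega_v)/k$. Type $v$ has latency $1$ with probability $e^{-\alpha_v}$ and latency $1/2$ otherwise. Thus

$$g_0(A)=\tfrac12+\tfrac12\exp\Big(-\sum_{v\in A}\alpha_v\Big),\qquad \sum_v\mathbb E_\omega n_v\le k(T+V_1/B).$$

Let $\gamma=\min\{k,\sum_v\omega_v\}$. Always choosing $k$ fixed types, of which $\gamma$ have $\omega_v=1$, is feasible. The tangent bound for the exponential at this choice gives

$$R+V_1/B\ge\frac{\beta\delta}k\Big(T\gamma-\sum_v\omega_v\mathbb E_\omega n_v\Big),\qquad \beta=\tfrac12e^{-1-\delta\gamma/k}\ge\tfrac12e^{-2}.\tag{14}$$

If $V_1/B\ge T$ for some $\omega$, the claim follows from $R\ge-T/2$ and $T\ge N$. Otherwise, $\sum_v\mathbb E_\omega n_v\le2kT$ for every $\omega$.

Draw the $\omega_v$ independently with mean $k/N$. Each of $k$ disjoint groups of $\lfloor N/k\rfloor$ types contains a one with probability at least $1/2$, so $\mathbb E\gamma\ge k/2$. Let $b_v=\mathbb E[n_v\mid\omega_v=0]$. Then $\sum_vb_v\le4kT$.

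The bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ gives $\mathrm{kl}(e^{-1/k},e^{-(1+\delta)/k})\le16\delta^2/k$. Fix the other coordinates, apply Pinsker's inequality, and average over them. This yields $\mathbb E[n_v\mid\omega_v=1]\le b_v+T\delta\sqrt{8b_v/k}$. By Cauchy–Schwarz,

$$\mathbb E\sum_v\omega_vn_v\le kT\big(4k/N+\delta\sqrt{32T/N}\big)\le kT/4.$$

For some $\omega$, the bracket in (14) is therefore at least $kT/4$. This proves (a).

*(b) and (c).* Let $b=B$ in (b) and $b=\epsilon$ in (c). Put $\delta=\frac1{20}\sqrt{bN\log T/T}\le b/2$. Call type $N$ slow and the other types fast. Instance $0$ is defined as follows.

- In (b), the slow type has latency $1$ and cost $B$. Each fast type has latency $1/2$. Its cost is $1/2$ with probability $2B+\delta$ and $0$ otherwise.
- In (c), all costs are $1/2$. The slow type has latencies $1,\frac78,\frac34$ with probabilities $\frac\epsilon2,\frac\epsilon2,1-\epsilon$. Each fast type has latencies $1,\frac78,\frac12$ with probabilities $\frac\epsilon2+\delta,\frac\epsilon2,1-\epsilon-\delta$.

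For $v<N$, instance $v$ replaces $\delta$ by $0$ for type $v$ only. The $\chi^2$ bound shows that the relative entropy from the original law of type $v$ to the new one is at most $4\delta^2/b$. All these instances are feasible, by always choosing $\{N\}$.

Let $n$ count the requests with $A_t\ne\{N\}$. In instance $v$, the choice $\{v\}$ is feasible and has the least mean latency among singletons. The choice $\{N\}$ is worse by at least $3/16$. Larger sets gain nothing in (b). In (c), they gain at most $1/16$ and are used at most $2V_1$ times in expectation. Thus $\frac3{16}\mathbb E_v(T-n)\le R+V_1/8$, which gives

$$\Pr\nolimits_v(n\le T/2)\le12T^{-1/4}.$$

In instance $0$, we may assume $V_1\le2BT$. This holds by hypothesis in (c), and its failure already proves (b). Each type has mean cost at least $B$, so $\sum_v\mathbb E_0n_v\le3T$.

Suppose that $\mathbb E_0n\le T/4$. Then $\Pr_0(n\le T/2)\ge1/2$. For a suitable $T_0$, the data-processing inequality gives

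$$\frac{4\delta^2}b\,\mathbb E_0n_v\ge\frac12\log\frac{T^{1/4}}{12}-\log2\ge\frac{\log T}{16}.$$

Summing over the $N-1\ge N/2$ fast types gives $\sum_v\mathbb E_0n_v\ge25T/8>3T$, a contradiction. Hence $\mathbb E_0n>T/4$.

In (b), instance $0$ has $g_1(A)\ge\frac\delta2\mathbf 1\{A\ne\{N\}\}$. Therefore $V_1\ge\delta T/8$.

In (c), the slow singleton has $g_1=\dots=g_4=0$. A fast singleton has $(g_1,g_2,g_3,g_4)=(0,\delta,\delta/16,3\delta/128)$. A larger set has $g_1\ge1/2$ and $S(A,d)\le(3\epsilon/2)^2\le\epsilon$, so $g_j\ge-\epsilon$ for $j\ge2$. In all cases,

$$g_j(A)+4\epsilon g_1(A)\ge\tfrac\delta{64}\mathbf 1\{A\ne\{N\}\},\qquad j=2,3,4.$$

Thus $V_j+4\epsilon V_1\ge\delta T/256$. □

### 6.2 Performance Comparison

The table lists the leading terms for large $T$. The entry for [1] omits its drift and queue terms.

| Result | Setting | Regret | Violation |
|---|---|---|---|
| Li *et al.* [1] | Constrained duplication | $N\sqrt{T\log T}$ | Not bounded |
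| Hu and Ghuge [2] | Unconstrained, includes $K$-MAX | $\sqrt{NT}\log^{3/2}(NT)$ | Not applicable |
| Guo *et al.* [4] | General constraints | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| Ben Yahmed [5] | General constraints | $\sqrt{T\log T}$ | $\tilde O(\sqrt T)$ |
| Theorem 1 | Constrained duplication | $\sqrt{NT}$ | Cost $\sqrt{NBT\log T}$, reliability $\sqrt{N\epsilon T\log T}$ |

By Theorems 1 and 2(a), the minimax regret of $K$-MAX with arbitrary independent rewards in $[0,1]$ is $\Theta(\sqrt{NT})$ for $K\le N/64$ and $T\ge N\log^4N$.

Without a cap on the number of copies, overspending can buy latency. Part (a) still forces regret $\Omega(\sqrt{NT})$ on algorithms with cost violation $O(\sqrt{NBT\log T})$, provided that $B$ is at least a sufficiently large multiple of $\log T$. For smaller budgets without a cap, we prove only the trade-off stated in (a).

For large $T$, Algorithm 1 meets the hypotheses of (b) and (c), and its additive terms are negligible. Part (b) then matches its cost violation. For sufficiently small $\epsilon$, part (c) matches its three reliability violations among algorithms with the same cost guarantee.

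## 7 Conclusion

With independent server types and exact optimization, request duplication can be learned with regret $O(\sqrt{NT}+N\log^2N)$ under feasibility alone. The leading violation terms scale with the square roots of the budget and of the outage target. All leading terms are optimal up to constants in the regimes identified above. It remains open whether the additive term $N\log^2N$ can be removed, and what the exact regret is for small budgets without a cap on the number of copies.
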